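# LIMITS OF COMPUTABLE ERROR BOUNDS FOR THE TENSOR COMPLEMENTARITY PROBLEM WITH A P-TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Zhang and Huang extended the two-sided linear error bound of Mathias and Pang to P-tensors, using a residual that contains the nearest solution. We ask whether a tractable residual can take its place. A residual has exponent $\lambda$ if, near the solution set, it lies between constant multiples of $\mathrm{dist}^\lambda$ and $\mathrm{dist}$. Fix an even order $m\ge4$, and let $n$ be the dimension.

For every $D$, there is a P-tensor problem on which each semialgebraic residual of degree at most $D$ has $\lambda\ge(m-1)^{n-2\log_2D-11}$, whatever its constants. Next fix $0<\delta<1$, take floating-point input, and allow constants doubly exponential in the length of the data. Then a polynomial-time residual with exponent $(m-1)^{n-n^\delta}$ exists for all P-tensors if and only if $\mathrm P=\exists\mathbb R$. In particular, none exists unless $\mathrm P=\mathrm{NP}$. On the problems used in this proof, the natural residual has exponent $(m-1)^{n+O(n^\delta)}$. For strong P-tensors, with constants independent of $q$, such a residual exists if and only if the support of the solution can be found in polynomial time.

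## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad x^\top(Mx+q)=0 .$$
Let $S$ be its solution set. An error bound compares the unknown distance from a trial vector $u$ to $S$ with a residual $r(u)$ calculated from the data:
$$c_1r(u)^{\gamma_1}\le \mathrm{dist}(u,S)\le c_2r(u)^{\gamma_2}. \tag{1}$$
Either inequality alone can be made linear by taking a power of $r$. The quality of (1) is therefore measured by the exponent $\lambda=\gamma_1/\gamma_2$, whose best possible value is one.

For the LCP$(M,q)$ this value is attained. By the work of Robinson [20] and Luo and Tseng [15], the natural residual $\|\min\{u,Mu+q\}\|_\infty$ has exponent one near $S$ for every matrix. Mathias and Pang [17] proved that for a P-matrix the bound is global, with constants independent of $q$. Further bounds were given by Luo, Mangasarian, Ren and Solodov [14] and by Chen and Xiang [5].

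Now let $\mathcal A=(a_{i_1\cdots i_m})$ be a real tensor of order $m$ and dimension $n$. The tensor complementarity problem TCP$(\mathcal A,q)$ of Song and Qi [21] asks for $x$ with
$$x\ge0,\qquad \mathcal Ax^{m-1}+q\ge0,\qquad x^\top(\mathcal Ax^{m-1}+q)=0,$$
where $(\mathcal Ax^{m-1})_i=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$.

Error bounds for this problem have followed two directions. The first keeps the natural residual; see Hu, Wang and Huang [10], Ling, He and Ling [13], and Pham and Nguyen [19]. This residual is easy to evaluate, but without further assumptions its known exponent is exponential in $n$. The second changes the residual. Zheng, Zhang and Huang [23] obtained exponent one for every P-tensor, with constants independent of $q$, and asked how to apply their bounds to iterative methods. Their residual, however, is defined through the solution nearest to $u$.

Can some residual have both advantages? We prove that, in several precise senses, it cannot.

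- A residual of polynomially bounded algebraic degree has exponent at least $(m-1)^{n-O(\log n)}$ on some P-tensor problem. This uses no complexity assumption and allows arbitrary constants (Theorem 3.3).
- With rational input and at most exponential constants, a polynomial-time residual with polynomial exponent for all P-tensors would give $\mathrm P=\mathrm{NP}$ (Theorem 3.4).
- With floating-point input and at most doubly exponential constants, exponent $(m-1)^{n-n^\delta}$ is attainable in polynomial time if and only if $\mathrm P=\exists\mathbb R$. The same holds for a linearly convergent iteration whose steps are bounded by a multiple of the error (Theorem 3.5).
- On the problems used for the first and third statements, the natural residual matches these lower bounds to leading order in $\log\lambda$ (Theorem 3.6).
- If the constants must be independent of $q$, as in [17, 23], obstructions remain for strong P-tensors and for tensors exponentially close to the identity (Theorems 3.7 and 3.8, Corollary 2).

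These statements do not follow from the hardness of finding a solution. The general LCP is NP-hard, yet it has an easy residual of exponent one. Conversely, the problems in Theorems 3.3–3.5 have obvious solutions.

The ingredients have earlier sources. Chains of powers are the standard examples of large Łojasiewicz exponents; see Kollár [12]. Etessami and Yannakakis [7] used repeated squaring and roots to separate small residuals from small errors in fixed point problems. Murty and Kabadi [18] used homogeneity to make a local question hard. The degree argument is of the kind used by Cucker [6], and related tensor decision problems are treated by Majumdar [16]. Here these ideas are combined to give lower bounds over all choices of the residual.

Section 2 collects definitions and known results, Section 3 contains the theorems, and Section 4 concludes.

Throughout, $m\ge4$ is a fixed even integer, since P-tensors of odd order do not exist [22]. We put $d=m-1$ and $[n]=\{1,\dots,n\}$. The vector of ones is $e$. The solution set of the TCP$(\mathcal A,q)$ is $S$, and distances are taken in the norm $\|\cdot\|_\infty$. The components of $\mathcal Ax^{d}+q$ are called the *rows* of the problem.

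## 2. Preliminaries

**Definition 2.1.** [3, 21] A tensor $\mathcal A$ is a *P-tensor* if $\max_ix_i(\mathcal Ax^{d})_i>0$ for all $x\ne0$. It is a *strong P-tensor* if $\max_i(x_i-y_i)(\mathcal Ax^{d}-\mathcal Ay^{d})_i>0$ for all $x\ne y$ in $\mathbb R^n$.

**Lemma 2.2.** [3] *For a P-tensor and any $q$, the set $S$ is nonempty and compact. For a strong P-tensor it is a single point.*

Let $\|\mathcal A\|_\infty=\max_i\sum|a_{ii_2\cdots i_m}|$ and $\alpha(F_{\mathcal A})=\min_{\|x\|_\infty=1}\max_ix_i(\mathcal Ax^d)_i^{1/d}$. Roots of vectors are taken componentwise.

**Theorem 2.3.** [23] *Let $\mathcal A$ be a P-tensor, let $\hat x\in S$ be nearest to $u$, and put*
$$r_{\hat x}(u)=\big\|\min\{u,\ (\mathcal A(u-\hat x)^d)^{1/d}+(\mathcal A\hat x^d+q)^{1/d}\}\big\|_\infty .$$
*Then*
$$\frac{r_{\hat x}(u)}{1+\|\mathcal A\|_\infty^{1/d}}\le \mathrm{dist}(u,S)\le\frac{1+\|\mathcal A\|_\infty^{1/d}}{\alpha(F_{\mathcal A})}\,r_{\hat x}(u).$$

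Our lower bounds use only the following local property, so they apply to global bounds as well.

**Definition 2.4.** A function $r$ has *exponent* $\lambda\ge1$ with *constant* $c\ge2$ for the TCP$(\mathcal A,q)$ if
$$c^{-1}\,\mathrm{dist}(u,S)^\lambda\le r(u)\le c\,\mathrm{dist}(u,S)\qquad\text{whenever }\mathrm{dist}(u,S)\le1/c. \tag{2}$$

Property (2) persists when $\lambda$ or $c$ is increased. If (1) holds near $S$, then $r^{\gamma_1}$ has exponent $\gamma_1/\gamma_2$.

The natural residual is $r_{\rm nat}(u)=\|\min\{u,\mathcal Au^d+q\}\|_\infty$. The next lemma is the error bound of Pham and Nguyen, with its exponent rounded up.

**Lemma 2.5.** [19] *If $S\neq\emptyset$ and $T\subset\mathbb R^n$ is compact, there is $C>0$ such that $\mathrm{dist}(u,S)^{\lambda}\le C\,r_{\rm nat}(u)$ on $T$, where $\lambda=(3m)^{3n+1}$.*

We measure the tractability of a residual in two ways. The first is algebraic.

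**Definition 2.6.** A function $r$ has *degree at most* $D$ if $\{(u,\tau):r(u)\le\tau\}$ is a finite Boolean combination of sign conditions on real polynomials of degree at most $D$.

There is no restriction on the number of polynomials or on their coefficients. The natural residual has degree at most $d$. A formula of polynomial size in $+,-,\times,\div,\min,\max$ has polynomially bounded degree. By Cramer's rule, so does the norm of the solution of a nonsingular linear system of polynomial size whose entries are such formulas. This covers the length of a Newton step for the natural map.

The second measure is running time on a Turing machine. In the *rational format*, numbers are fractions written in binary. In the *floating format*, they are written as $a2^b$ with binary integers $a,b$. A tensor is the list of its $n^m$ entries, and $s$ denotes the length of $(\mathcal A,q)$.

A *polynomial-time residual* is an algorithm that maps $(\mathcal A,q,u)$ to a number $r(u)$ in polynomial time. We require (2) only at representable $u$. An algorithm that approximates a real-valued residual within a factor two is included, at the cost of doubling $c$.

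The constants are *doubly exponential* if $\log_2c\le2^{p(s)}$ for a fixed polynomial $p$. They are *uniform* if one constant serves for all $q$ with $\|q\|_\infty\le1$. For uniform constants, $s$ in this bound is the length of $\mathcal A$ alone.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences over the reals. It contains NP.

**Lemma 2.7.** [1] *The following problem, ETR-INV, is $\exists\mathbb R$-complete. Given equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$, decide whether they have a solution with all variables in $[1/2,2]$.*

We also use the exponential time hypothesis in the form given by the sparsification lemma [11]: for some $\theta>0$, 3-SAT with $t$ variables and clauses in total cannot be decided in time $O(2^{\theta t})$.

**Lemma 2.8.** *There is a polynomial $p$ with the following property. Let $X\subset\mathbb R$ be defined by a prenex formula of length $t$ with at most two quantifier blocks, whose polynomials have degree at most $m$ and floating coefficients. Then every nonzero boundary point $\xi$ of $X$ satisfies $\big|\log_2|\xi|\big|\le2^{p(t)}$.*

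*Proof.* Define the powers of two by repeated squaring. The auxiliary variables are uniquely determined, so they can be added to an existing quantifier block, or form the only block. Quantifier elimination [4, Theorem 14.16] then describes $X$ by univariate integer polynomials whose coefficients have $2^{\mathrm{poly}(t)}$ bits. A boundary point is a root of one of the nonzero polynomials, and Cauchy's root bound applies. $\square$

## 3. Limits of error bounds for the TCP$(\mathcal A,q)$

We first construct P-tensor problems on which a good residual must eliminate an existential quantifier.

Let $N\ge4$ and $J<N$. Let $g_1,\dots,g_J$ be integer polynomials of degree at most two in $(b,y)\in\mathbb R^N\times\mathbb R^K$, each homogeneous of positive degree in $y$. Put
$$\Sigma=\{b:\|b\|_2^2=N\},\qquad W=\{b\in\Sigma:\ g(b,y)=0\text{ for some }y\ge0,\ y\ne0\}.$$
Since we may normalize $e^\top y=1$, the set $W$ is compact.

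Take $\ell\ge1$ and put $L=d^\ell$ and $n=N+K+\ell+2$. The variables are
$$x=(x_0,a,y,w,z)\in\mathbb R\times\mathbb R^N\times\mathbb R^K\times\mathbb R\times\mathbb R^\ell ,$$
and $z_0$ abbreviates $e^\top y$. Define the quadratic forms
$$\Omega=\|a-Nx_0e\|_2^2-Nx_0^2,\qquad \Theta=\|y\|_2^2+w^2-x_0w,\qquad G_j=x_0^2\,g_j\Big(\frac a{x_0}-Ne,\ \frac y{x_0}\Big),$$
with $G_j=0$ for $J<j\le N$. Let $\rho=\|x\|_2^{m-4}$, which is a polynomial. Consider the problem with the following rows:
$$
\begin{aligned}
x_0&:\quad x_0^d-1,\\
a_j&:\quad \rho\,(a_j\Omega+x_0G_j),\\
y_i&:\quad \rho\,y_i\Theta,\\
w&:\quad \rho\,w\Theta,\\
z_j&:\quad z_j^d-x_0^{d-1}z_{j-1}\qquad(j\in[\ell]).
\end{aligned} \tag{3}
$$
Apart from the constant $-1$, all rows are forms of degree $d$. Hence (3) is a TCP$(\mathcal A,q)$ with an integer tensor of order $m$ and $q=(-1,0,\dots,0)^\top$.

**Lemma 3.1.** *The tensor in (3) is a P-tensor. The solutions with $a>0$ are exactly the vectors $x\ge0$ satisfying*
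$$x_0=1,\qquad \Omega=\Theta=G_1=\dots=G_J=0,\qquad z_j^d=z_{j-1}\quad(j\in[\ell]). \tag{4}$$

*Proof.* Let $x\ne0$. If $x_0\ne0$, then $x_0(\mathcal Ax^d)_0=x_0^m>0$. If $x_0=0$, the other components of $\mathcal Ax^d$ are
$$\rho a_j\|a\|_2^2,\qquad \rho y_i(\|y\|_2^2+w^2),\qquad \rho w(\|y\|_2^2+w^2),\qquad z_j^d.$$
Each has the sign of its own variable. Thus $\mathcal A$ is a P-tensor.

Let $x$ be a solution with $a>0$. The first row gives $x_0=1$, so $\rho>0$. The rows of $a$ vanish. Since $G_N=0$, the last of them gives $\Omega=0$, and the others give $G_j=0$. Complementarity in $(y,w)$ gives $(\|y\|_2^2+w^2)\Theta=0$, so $\Theta=0$. Finally, $z_j^d\ge z_{j-1}\ge0$. If $z_j>0$, complementarity gives $z_j^d=z_{j-1}$, and if $z_j=0$ both sides vanish.

Conversely, (4) makes every row vanish, and $\Omega=0$ implies $a_j\ge N-\sqrt N\ge2$. $\square$

For $b\in\Sigma$ and $0\le\varepsilon\le1/2$, define the trial vector
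$$u(b,\varepsilon)=\big(1,\ b+Ne,\ 0,\ 0,\ (\varepsilon^{d^{\ell-1}},\dots,\varepsilon^d,\varepsilon)\big).$$
It can be written down without knowing whether $b\in W$. We use the convention $\mathrm{dist}(b,\emptyset)=\infty$.

**Lemma 3.2.** *Let $b\in\Sigma$ and $0<\varepsilon\le1/2$. If $b\notin W$, assume also that $\varepsilon\le\mathrm{dist}(b,W)$. Then*
$$\mathrm{dist}(u(b,\varepsilon),S)\le\varepsilon^L\ \text{ if }b\in W,\qquad \mathrm{dist}(u(b,\varepsilon),S)=\varepsilon\ \text{ if }b\notin W. \tag{5}$$
*If moreover $r$ satisfies (2) with $\lambda\le L-1$, and $\varepsilon<c^{-2}$, then*
$$b\in W\iff r(u(b,\varepsilon))\le c\,\varepsilon^L. \tag{6}$$

*Proof.* We consider two cases.

**(C1)** Suppose $b\in W$. Scale a corresponding vector $y$ so that $e^\top y=\varepsilon^L$. Then $\|y\|_2^2\le\varepsilon^{2L}\le1/4$. The smaller root of $w-w^2=\|y\|_2^2$ satisfies $0\le w\le2\|y\|_2^2\le\varepsilon^L$. Inserting this pair $(y,w)$ into $u(b,\varepsilon)$ gives a point of (4) at distance at most $\varepsilon^L$.

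**(C2)** Suppose $b\notin W$. The point $u(b,0)$ is a solution at distance $\varepsilon$. A solution at smaller distance would have $a>0$ and $z_\ell>0$. By (4), it would satisfy $e^\top y=z_\ell^L>0$, so that $a-Ne\in W$. This contradicts $\varepsilon\le\mathrm{dist}(b,W)$.

This proves (5). For (6), the distance is at most $\varepsilon<1/c$ in both cases, so (2) applies. In (C1) it gives $r\le c\varepsilon^L$. In (C2) it gives $r\ge c^{-1}\varepsilon^{L-1}>c\varepsilon^L$. $\square$

The first theorem is unconditional. It allows the residual to be designed for one problem, with full knowledge of the solution set.

**Theorem 3.3.** *For all integers $n\ge2$ and $D\ge1$, there is a P-tensor problem of dimension $n$ with the following property. If a function of degree at most $D$ has exponent $\lambda$ for this problem, with any constant, then*
$$\lambda\ge(m-1)^{\,n-2\log_2D-11}.$$

*Proof.* Put $k=\lfloor\log_2D\rfloor+4$ and $\ell=n-2k-3$. It suffices to prove $\lambda\ge d^\ell$, which is trivial if $\ell\le0$. Otherwise use (3) with $N=k+1$, $K=J=k$ and
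$$g_1=y_2-b_1y_1,\qquad g_j=y_1y_{j+1}-y_j^2\quad(2\le j<k),\qquad g_k=y_k-b_2y_1 .$$
If $g=0$ and $y_1=0$, then $y=0$. Normalizing $y_1=1$, we obtain
$$W=\{b\in\Sigma:\ b_1\ge0,\ b_2=b_1^\mu\},\qquad \mu=2^{k-2}>2D .$$
Suppose that $r$ has degree at most $D$ and exponent $\lambda<L$. We reach a contradiction in two parts.

Part 1. We show that $W$ is described on $\Sigma$ by sign conditions of degree at most $D$.

Choose $\lambda<\theta<L$. By (2) and (5), a point $b\in\Sigma$ lies in $W$ if and only if $r(u(b,\varepsilon))\le\varepsilon^\theta$ for all small $\varepsilon>0$. Substitute $u=u(b,\varepsilon)$ and $\tau=\varepsilon^\theta$ into the polynomials of Definition 2.6. Each becomes a finite sum $\sum_\nu P_\nu(b)\varepsilon^\nu$ with $\deg P_\nu\le D$. For small $\varepsilon$, its sign is that of its first nonzero coefficient. Hence membership in $W$ depends only on the signs of the finitely many polynomials $P_\nu$.

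Part 2. We show that this is impossible.

Restrict to the two-dimensional sphere $\Sigma_0=\{b\in\Sigma:b_4=\dots=b_N=0\}$, and discard the $P_\nu$ that vanish identically there. The set $W$ contains the arc of $\Sigma_0$ given by $0<b_1<1$, $b_2=b_1^\mu$, $b_3>0$, but contains no nonempty open subset of $\Sigma_0$. So at each point of the arc some remaining polynomial vanishes. One of them, say $P$, vanishes at infinitely many such points.

In the product $P(b_1,b_2,b_3)P(b_1,b_2,-b_3)$, replace $b_3^2$ by $N-b_1^2-b_2^2$. This gives a polynomial $Q(b_1,b_2)$ of degree at most $2D$. It is nonzero, because both factors are nonzero analytic functions on the connected manifold $\Sigma_0$. But $Q(b_1,b_1^\mu)$ has infinitely many zeros, so $b_2-b_1^\mu$ divides $Q$. This contradicts $\mu>2D$. $\square$

An algorithm can reach exponential degree in polynomially many operations, so Theorem 3.3 does not cover every efficient residual. The next two theorems make no assumption on the form of $r$.

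**Theorem 3.4.** *Use the rational format. Suppose that a polynomial-time residual has exponent $\lambda(n)$ for every P-tensor problem, with constants satisfying $\log_2c\le p(s)\lambda(n)$ for some polynomial $p$.*

(i) *If $\lambda(n)$ is polynomially bounded, then $\mathrm P=\mathrm{NP}$.*

(ii) *If $\lambda(n)=2^{o(n)}$, then the exponential time hypothesis is false.*

*Proof.* Take a 3-SAT formula with $k$ variables and $t-k$ clauses, where $t\ge3$. Let $y=(y_0,\dots,y_t)$, and represent the two literals of the $i$th variable by $y_i$ and $y_0-y_i$. Let $g$ consist of the polynomials
$$y_i(y_0-y_i)\quad(i\in[k]),\qquad (\text{sum of the literals of clause }j)-y_0-y_{k+j}\quad(j\in[t-k]).$$
A zero of $g$ with $y_0=0$ is the zero vector. The nonnegative zeros with $y_0=1$ correspond to the satisfying assignments. So, with $N=K=t+1$, we have $W=\Sigma$ if the formula is satisfiable, and $W=\emptyset$ otherwise.

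Here $n=2t+4+\ell$. Suppose that $\ell\le t$ is chosen with $L\ge\lambda(n)+1$. We may take $c=2^{p(s)L}$ and $\varepsilon=c^{-3}$. The vector $u(e,\varepsilon)$ has length polynomial in $t$ and $L$. By (6), one evaluation of $r$ decides satisfiability, in time polynomial in $t$ and $L$.

In case (i) we can take $\ell=O(\log t)$ for all large $t$. In case (ii) we can take $\ell=\lceil\theta t\rceil$ for any fixed $0<\theta<1$ and all large $t$. The time is then $2^{O(\theta t)}$, with an implied constant independent of $\theta$. $\square$

The floating format represents very small numbers compactly. It leads to a sharper threshold and to an exact equivalence.

**Theorem 3.5.** *Use the floating format, and fix $0<\delta<1$. The following statements are equivalent, where (ii)–(iv) refer to all P-tensors and all $q$.*

(i) $\mathrm P=\exists\mathbb R$.

(ii) *Some polynomial-time residual satisfies $\mathrm{dist}(u,S)\le r(u)\le2\,\mathrm{dist}(u,S)$ for all $u$.*

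(iii) *Some polynomial-time algorithm maps $(\mathcal A,q,u)$ to a step $\Delta$ such that, with doubly exponential constants,*
$$\|\Delta\|_\infty\le c\,\mathrm{dist}(u,S),\qquad \mathrm{dist}(u+\Delta,S)\le(1-1/c)\,\mathrm{dist}(u,S)$$
*whenever $\mathrm{dist}(u,S)\le1/c$.*

(iv) *Some polynomial-time residual has exponent $(m-1)^{n-n^\delta}$ with doubly exponential constants.*

*In particular, (ii)–(iv) are all false unless $\mathrm P=\mathrm{NP}$.*

*Proof.* The proof has three parts.

Part 1. We show that (i) implies (ii) and (iii).

For a floating number $\tau$, the statement $\mathrm{dist}(u,S)\le\tau$ is an existential sentence of polynomial length, with powers of two defined by repeated squaring. By (i) it is decidable in polynomial time. If the distance is zero, return $r=0$ and $\Delta=0$. Otherwise Lemma 2.8 bounds its logarithm. Bisection on the exponent then finds, with polynomially many decisions, the least power of two $r$ that is at least the distance. This proves (ii).

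Next choose integers $\nu_1,\dots,\nu_n\in[-4,4]$ one at a time. At each stage, keep true the existential statement that some $x\in S$ has $\|x-u\|_\infty\le r$ and $|x_i-u_i-\nu_ir/4|\le r/4$ for all indices treated so far. The step $\Delta=(r/4)\nu$ satisfies (iii) with $c=2$.

Part 2. We show that each of (ii) and (iii) implies (iv).

This is clear for (ii). Under (iii), the triangle inequality gives $\|\Delta\|_\infty\ge c^{-1}\mathrm{dist}(u,S)$. Hence $\|\Delta\|_\infty$ has exponent one.

Part 3. We show that (iv) implies (i).

For $k\ge1$, let $y=(y_0,\dots,y_{4k})$, $K=4k+1$ and $N=12kK$. Let $B(b)$ be the $3k\times K$ matrix in which each entry is the sum of its own four coordinates of $b$. Take for $g=0$ the $4k$ equations
$$y_iy_{k+i}=y_0^2\quad(i\in[k]),\qquad B(b)y=0 .$$
Choose $\ell$ so that $n=(N+K+3)^{\lceil1/\delta\rceil}$. Then $n-n^\delta\le\ell-1$, and so
$$(m-1)^{n-n^\delta}\le L/d\le L-1. \tag{7}$$
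The resulting problem (3) depends only on $k$ and $\delta$, and can be written down in time polynomial in $k$.

Now take an instance of ETR-INV with at most $k$ variables and at most $k$ equations. Form the linear equations $y_i+y_{2k+i}=2y_0$ for $i\in[2k]$. For each given equation $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ or $\xi_i\xi_j=1$, add respectively
$$y_i=y_0,\qquad y_i+y_j=y_l,\qquad y_j=y_{k+i}.$$
All coefficients lie in $\{0,\pm1,\pm2\}$. After doubling them and adding zero rows, the system becomes $B(b)y=0$ for an easily found sign vector $b\in\{\pm1\}^N\subset\Sigma$.

A nonzero $y\ge0$ solving these linear equations has $y_0>0$. Normalize $y_0=1$. Then $y_i,y_{k+i}\le2$, and $y_iy_{k+i}=1$ puts both in $[1/2,2]$. Conversely, a solution $\xi$ extends to such a vector $y$. Hence the instance is solvable if and only if $b\in W$.

If $b\notin W$, Lemma 2.8 gives $\mathrm{dist}(b,W)\ge2^{-2^{\mathrm{poly}(k)}}$. We can therefore choose a polynomial $P$ such that $c=2^{2^{P(k)}}$ is an admissible constant and $\varepsilon=c^{-3}$ meets the conditions of Lemma 3.2. The coordinates of $u(b,\varepsilon)$ and the threshold $c\varepsilon^L$ have floating length polynomial in $k$. By (6) and (7), one evaluation of $r$ decides the instance. Lemma 2.7 now gives (i). $\square$

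Bounds on the step of the kind in (iii) underlie the local theory of Newton-type methods at nonisolated solutions; see Fischer [8]. Theorem 3.5 thus answers the closing question of [23] in the negative for such methods, in this model and assuming $\mathrm P\ne\mathrm{NP}$.

**Remark 1.** In Part 3 the instance enters only through $u$, so preprocessing $(\mathcal A,q)$ does not help. Polynomial-size Boolean circuits designed separately for these problems, and satisfying the bounds in (iv), would give $\mathrm{NP}\subset\mathrm{P/poly}$. For arithmetic circuits with real constants and sign tests, no bound on $c$ is needed, because one $\varepsilon$ serves for all sign vectors. Such a circuit for $r$, followed by one comparison, decides all instances of ETR-INV of size $k$.

Symmetry does not remove the obstruction.

**Corollary 1.** *Theorem 3.5 remains true if (ii)–(iv) refer only to symmetric positive definite tensors and the exponent in (iv) is replaced by $(m/2)^{n-n^\delta}$.*

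*Proof.* Positive definite tensors are P-tensors, so only Part 3 changes. Put $h=m/2$ and
$$\phi=x_0^m+\rho\Big(\Omega^2+\Theta^2+\sum_jG_j^2\Big)+\sum_{j\in[\ell]}(z_j^h-x_0^{h-1}z_{j-1})^2 .$$
This form has degree $m$. It is positive for $x\ne0$, as one sees by considering $x_0\ne0$ and $x_0=0$. Let $a_{i_1\cdots i_m}=\partial_{i_1}\cdots\partial_{i_m}\phi$ and $q=(-m!,0,\dots,0)^\top$. The tensor is symmetric and positive definite, and $S$ is the set of Karush–Kuhn–Tucker points of $f=\phi-mx_0+m-1$ on $\mathbb R^n_+$.

On $\mathbb R^n_+$ we have $f\ge0$. The zero set $Z$ of $f$ there is given by (4), with $h$ in place of $d$, and $Z\subset S$. The proof of Lemma 3.2 gives (5) for $Z$, with $h$ in place of $d$ in $u(b,\varepsilon)$ and in $L$.

Each solution is a critical point of $f$ on a coordinate subspace. By the semialgebraic Sard theorem, $f(S)$ is finite. By Lemma 2.8, its positive elements are at least $2^{-2^{\mathrm{poly}(k)}}$. Also, $f$ vanishes at $u(b,0)$ and has Lipschitz constant at most $2^{\mathrm{poly}(k)}$ within distance one of that point. After enlarging the polynomial $P$, every solution within distance $\varepsilon$ of $u(b,\varepsilon)$ therefore lies in $Z$. So (5) holds for $S$, and Part 3 applies. $\square$

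We next show that the natural residual comes close to the limits in Theorems 3.3 and 3.5.

**Theorem 3.6.** (i) *In the floating format, $r_{\rm nat}$ can be evaluated within a factor two in polynomial time. For all P-tensor problems it has exponent $(3m)^{3n+1}$ with doubly exponential constants.*

(ii) *For problem (3), it has exponent $12^{3(n-\ell)+1}d^\ell$, again with doubly exponential constants.*

*In particular, its exponent is at most $(m-1)^{n+O(1+\log D)}$ on the problems constructed in Theorem 3.3, and at most $(m-1)^{n+O(n^\delta)}$ on those constructed in Theorem 3.5.*

*Proof.* (i) Each row is a sum of polynomially many floating numbers, say $t$ numbers $a_i2^{b_i}$ with $|a_i|\le2^v$. Sort the $b_i$ in decreasing order, and split the list at every gap larger than $v+\log_2t+2$. Each group can be added exactly in polynomial time. The first nonzero group sum is at least four times the sum of all later terms in modulus. This gives the sign of the row and its value within a factor two, and hence also $r_{\rm nat}$ within a factor two.

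By Lemmas 2.2 and 2.5 and local Lipschitz continuity, (2) holds with some constant. A number $c\ge2$ is admissible exactly when, for all $u$ and $x'\in S$ with $c\|u-x'\|_\infty\le1$, there is $x\in S$ such that
$$r_{\rm nat}(u)\le c\|u-x'\|_\infty,\qquad \|u-x\|_\infty^\lambda\le c\,r_{\rm nat}(u).$$
With the power expressed by repeated squaring, this is a formula of polynomial length with two quantifier blocks. Lemma 2.8 bounds the endpoint of the half-line of admissible constants.

(ii) Let $u$ be near $S$ and write $r=r_{\rm nat}(u)$. Below, $C$ denotes constants independent of $u$. Consider the problem in $(x_0,a,y,w)$ with rows
$$x_0^3-1,\qquad a_j\Omega+x_0G_j,\qquad y_i\Theta,\qquad w\Theta .$$
Near $S$, these differ from the first $n-\ell$ rows of (3) by positive factors that are bounded above and away from zero. So the natural residual of this smaller problem is at most $Cr$. By Lemma 2.5 for order four, the first $n-\ell$ coordinates of $u$ are within $Cr^{1/\beta}$ of one of its solutions, where $\beta=12^{3(n-\ell)+1}$. That solution extends to a solution of (3) by $\hat z_j=\hat z_{j-1}^{1/d}$.

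For $t\ge0$ and $0\le\eta\le1$, we have
$$|\min\{z,z^d-t\}|\le\eta\quad\Longrightarrow\quad|z-t^{1/d}|\le3\eta^{1/d}.$$
Indeed, either $|z^d-t|\le\eta$, or else $|z|\le\eta$ and $t\le2\eta$. Induction on $j$ now gives $|z_j-\hat z_j|\le Cr^{1/(\beta d^j)}$. Hence the exponent is $\beta d^\ell$, and the constant is bounded as in (i).

Finally, $n-\ell=O(1+\log D)$ in Theorem 3.3, and $n-\ell\le n^\delta$ in Theorem 3.5. $\square$

So far the constants could depend on $q$, and the hard problems had nonisolated solutions. The constants in Theorem 2.3 do not depend on $q$. Under that requirement, a good residual must essentially solve the problem even when the solution is unique.

**Theorem 3.7.** *Use the floating format, and fix $0<\delta<1$. The following statements about the class of all strong P-tensors are equivalent.*

(i) *The support of the solution of the TCP$(\mathcal A,q)$ can be computed in polynomial time.*

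(ii) *Some polynomial-time residual satisfies $\mathrm{dist}(u,S)\le r(u)\le2\,\mathrm{dist}(u,S)$ for all $q$ and $u$.*

(iii) *Some polynomial-time residual has exponent $(m-1)^{n-n^\delta}$ with uniform, doubly exponential constants.*

*Each of them implies that the LCP with a rational P-matrix is solvable in polynomial time.*

*Proof.* We use one observation. Append to a strong P-tensor a variable $v$ whose row is $v^d$ plus a form of degree $d$ in the earlier variables. The result is again a strong P-tensor. Indeed, if two vectors differ in the earlier variables, an earlier index satisfies Definition 2.1, and otherwise the new index does.

(i)⇒(ii). Let $\hat x$ be the solution, and let $\tau\geq 0$ be a floating number. Append variables $x_0$ and $v$ with rows
$$x_0^d-1,\qquad v^d\mp(x_0^{d-1}x_i-u_ix_0^d)+\tau .$$
At the new solution, $v>0$ if and only if $\pm(\hat x_i-u_i)>\tau$. So we can decide whether $\mathrm{dist}(u,S)\le\tau$, and bisection applies as in Theorem 3.5.

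(ii)⇒(iii) is clear.

(iii)⇒(i). Let $\mathcal B$ be a strong P-tensor of dimension $k$, let $\hat y$ solve the TCP$(\mathcal B,p)$, and fix $i\in[k]$. Consider the problem in $(x_0,y,z)$ with rows
$$x_0^d-1,\qquad \mathcal By^d+\varepsilon^dp,\qquad z_j^d-x_0^{d-1}z_{j-1}\quad(j\in[\ell]),\qquad\text{where } z_0:=y_i. \tag{8}$$
Its tensor is a strong P-tensor and does not depend on $\varepsilon$. Choose $\ell$ so that $n=(k+2)^{\lceil1/\delta\rceil}$. Then (7) holds.

The solution has $x_0=1$, $y=\varepsilon\hat y$ and $z_j=(\varepsilon\hat y_i)^{1/d^j}$. For $u=(1,0,\dots,0)^\top$ and $\varepsilon\hat y_i\le1$, it follows that
$$\mathrm{dist}(u,S)=\max\{\varepsilon\|\hat y\|_\infty,\ (\varepsilon\hat y_i)^{1/L}\}. \tag{9}$$

By Lemma 2.8, we can compute a power of two $H$, of polynomial floating length, that bounds $c$, $\|p\|_\infty$, $\|\hat y\|_\infty$, and also $1/\hat y_i$ if $\hat y_i>0$. Put $\varepsilon=H^{-5L}$. Then $\|q\|_\infty\le1$, and the distance is at most $H^{-4}$, so (2) applies. If $\hat y_i=0$, then $r(u)\le H^2\varepsilon$. If $\hat y_i>0$, then
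$$r(u)\ge H^{-1}(\varepsilon/H)^{(L-1)/L}\ge H^{-2}\varepsilon^{1-1/L}=H^3\varepsilon .$$
So one evaluation decides whether $i$ is in the support.

For the last assertion, scale the LCP$(M,q)$ to integer data. We use Gowda's matrix-based tensor [9], given by $(\mathcal By^d)_i=(My)_i^d$, and put $p_i=q_i^d$. Since $t\mapsto t^d$ is odd and increasing, $\mathcal B$ is a strong P-tensor when $M$ is a P-matrix, and the two problems have the same solution. Once its support is known, the solution is found from a linear system. $\square$

Polynomial-time solvability of the P-matrix LCP is a long-standing question; see [2] for a recent discussion. Construction (8) also gives an unconditional bound.

**Corollary 2.** *For all integers $n\ge2$ and $D\ge1$, there is a strong P-tensor of dimension $n$ with the following property. If $r$ has degree at most $D$ as a function of $(q,u)$, and has exponent $\lambda$ with a uniform constant of any size, then $D\lambda\ge(m-1)^{n-4}$.*

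*Proof.* Put $k=\lfloor\log_dD\rfloor+1$ and $\ell=n-k-3$. It suffices to prove $\lambda\ge d^\ell$, and we may assume $\ell\ge1$. For $(\xi,\eta)\in(0,1)^2$, let the TCP$(\mathcal B,p)$ have the rows
$$y_0^d-1,\qquad y_1^d-\eta,\qquad y_j^d-y_0^{d-1}y_{j-1}\quad(2\le j\le k),\qquad y_{k+1}^d-y_0^{d-1}y_k+\xi .$$
Then $\mathcal B$ is a strong P-tensor, and $\hat y_{k+1}=0$ if and only if $\eta\le\xi^{d^k}$. Form (8) with $i=k+1$.

Suppose $\lambda<L$, and choose $\lambda/L<\theta<1$. By (2) and (9), $\hat y_{k+1}=0$ if and only if $r(q,u)\le\varepsilon^\theta$ for all small $\varepsilon$. As in Part 1 of the proof of Theorem 3.3, the region $\eta\le\xi^{d^k}$ is then described by sign conditions of degree at most $D$ in $(\xi,\eta)$. One of the nonzero polynomials involved vanishes at infinitely many points of the boundary curve. It is therefore divisible by $\eta-\xi^{d^k}$, which contradicts $d^k>D$. $\square$

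Finally, the difficulty is not caused by a small value of $\alpha(F_{\mathcal A})$. Let $\mathcal I$ be the identity tensor, and suppose $\|\mathcal A-\mathcal I\|_\infty\le2^{-n}$. Then $\mathcal A$ is strictly diagonally dominant, and
$$\alpha(F_{\mathcal A})\ge(1-2^{-n})^{1/d}.$$
So $\mathcal A$ is a P-tensor, and the two factors in Theorem 2.3 are close to $1/2$ and at most about $2$.

**Theorem 3.8.** *Use the floating format, and fix $0<\delta<1$. Suppose that a polynomial-time residual has exponent $(m-1)^{n-n^\delta}$, with uniform, doubly exponential constants, for all tensors with $\|\mathcal A-\mathcal I\|_\infty\le2^{-n}$. Then $\mathrm P=\mathrm{NP}$.*

*Proof.* Take a 3-SAT formula with $k$ variables and $J$ clauses. Put $n=(k+J+2)^{\lceil1/\delta\rceil}$, $\ell=n-k-J-1$ and $\sigma=2^{-2n}$. Then (7) holds. Let $0<\varepsilon\le\sigma/2$.

Represent the literals of the $i$th variable by $y_i$ and $\varepsilon-y_i$. Write the sum of the literals of clause $j$ as $l_j(y)+\nu_j\varepsilon$, where $l_j$ is linear. With $z_0:=e^\top v$, take the rows
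$$
\begin{aligned}
x_0&:\ \ x_0^d-1, & y_i&:\ \ y_i^d-\sigma x_0^{d-1}y_i+\sigma\varepsilon,\\
v_j&:\ \ v_j^d+\sigma x_0^{d-1}l_j(y)+\sigma\varepsilon(\nu_j-\tfrac12),\qquad & z_j&:\ \ z_j^d-\sigma x_0^{d-1}z_{j-1}.
\end{aligned}
$$
The tensor is within $2^{-n}$ of $\mathcal I$ and does not depend on $\varepsilon$. Also $\|q\|_\infty=1$.

A solution has $x_0=1$, and $y$ determines $v$ and $z$. The condition for $y_i$ is met by $y_i=0$, and by a root of its row in $[\varepsilon,2\varepsilon]$. Any root in $(0,\sigma]$ satisfies $y_i(1-y_i^{d-1}/\sigma)=\varepsilon$, and so lies in $[\varepsilon,8\varepsilon/7]$.

Thus a solution with $\|y\|_\infty\le\sigma$ encodes a truth assignment, and every assignment occurs. True literals are at least $\varepsilon$, and false ones lie in $[-\varepsilon/7,0]$. Hence $v_j=0$ for a satisfied clause, and $v_j\ge(\sigma\varepsilon/2)^{1/d}\ge\sigma\varepsilon$ for an unsatisfied one.

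Let $H$ be a power of two of polynomial floating length with $H\ge\max\{c,1/\sigma\}$. Put $\varepsilon=H^{-2dL}$ and $u=(1,0,\dots,0)^\top$. The solution with $y=0$ shows that $\mathrm{dist}(u,S)\le\varepsilon^{1/(dL)}\le1/c$, so (2) applies.

**(C1)** If the formula is satisfiable, some solution has $v=0$, $z=0$ and $\|y\|_\infty\le2\varepsilon$. Hence $r(u)\le2H\varepsilon\le H^{2-6L}$.

**(C2)** Otherwise, every solution has $\|y\|_\infty>\sigma$ or $z_0\ge\sigma\varepsilon$. In the second case, induction gives $z_j\ge\sigma\varepsilon^{1/d^j}$. So $\mathrm{dist}(u,S)\ge\sigma\varepsilon^{1/L}\ge H^{-2d-1}$. Since the exponent is at most $L/d$, we obtain $r(u)\ge H^{-1-3L}$.

As $L>1$, one evaluation of $r$ distinguishes the two cases. $\square$

**Remark 2.** When $m=2$, we have $L=1$, and the gap in (5) disappears. This agrees with the linear bounds of [15, 17, 20]. In that case the residual of Theorem 2.3 is the natural residual, and $\hat x$ cancels from it. For $m\ge4$, Theorem 3.8 shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm in the floating format approximates $r_{\hat x}(u)$ within a constant factor.

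## 4. Conclusions

We have shown that the Mathias–Pang bound has no extension to P-tensors with a residual of low algebraic degree. Unless $\mathrm P=\mathrm{NP}$, it has none with a polynomial-time residual either, under the stated bounds on the constants. An exponent exponential in the dimension is thus a feature of the problem and cannot be removed by redesigning the residual. For strong P-tensors with uniform, doubly exponential constants, evaluating a good residual in polynomial time is equivalent to finding the support of the solution in polynomial time.

Two questions remain open. First, the worst-case exponent of the best tractable residual is located only between $(m-1)^{n-o(n)}$ and $(3m)^{3n+1}$, although the bounds match to leading order on our examples. Second, our results for strong P-tensors need constants independent of $q$. We do not know whether a residual of low degree can have exponent one for these tensors when the constants may depend arbitrarily on $q$.
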